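# A Junta Dichotomy for Distribution-Free Correlational SQ Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Boolean function classes can be PAC learned, under every distribution and to any accuracy, from correlational statistical queries (CSQs). We give a complete answer for the classes studied by Gollakota, Karmalkar and Klivans [GKK20], those closed under pattern restrictions. Such a class is efficiently learnable, or equivalently evolvable, if and only if its members depend on a bounded number of variables.

Quantitatively, any function with $r$ relevant variables forces complexity $n^{\Omega(\log r/\log\log r)}$, which is optimal up to the $\log\log r$ factor. For every function, the exponent of $n$ is polynomially related to its exact degree, however small its threshold degree. We determine this exponent exactly for monotone functions, and for all functions when the queries are non-adaptive.

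## 1 Introduction

The polynomial method learns a Boolean class by representing its members as signs of low-degree polynomials. Gollakota, Karmalkar and Klivans [GKK20] proved that correlational queries cannot do much better: if a class is closed under pattern restrictions and has threshold degree $d$, then distribution-free learning takes $2^{\Omega(d)}\tau^2$ CSQs of tolerance $\tau$.

The algorithms matching this bound use general statistical queries. Correlational queries can be much weaker. Feldman [Fel11] showed that they cannot efficiently learn conjunctions, which have threshold degree one. This suggests a question that to our knowledge has not been considered. Which classes closed under pattern restrictions *can* be learned from correlations, and which notion of degree decides it?

To state the answer, write $\mathcal F_n(f)$ for the class of *pattern restrictions* of $f:\{-1,1\}^k\to\{-1,1\}$. These are the functions $x\mapsto f(x_V\oplus w)$ on $\{-1,1\}^n$, where $V\subseteq[n]$ has size $k$ and $w\in\{-1,1\}^k$. A class $\mathcal C=\bigcup_n\mathcal C_n$ is *closed under pattern restrictions* if $\mathcal F_n(f)\subseteq\mathcal C_n$ whenever $f\in\mathcal C_k$ and $k$ divides $n$. The *cost* of a learner making $q$ correlational queries of tolerance $\tau$ is $q/\tau^2$. All learning is distribution-free.

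**Theorem 1.1.** *For a class $\mathcal C$ closed under pattern restrictions, the following are equivalent.*

1. *$\mathcal C$ is PAC learnable to error $\epsilon$ at cost $\mathrm{poly}(n,1/\epsilon)$.*
2. *$\mathcal C$ is distribution-independently evolvable with Boolean loss.*
3. *$\mathcal C$ is agnostically learnable in polynomial time from non-adaptive CSQs.*
4. *There is a constant $r$ such that every function in $\mathcal C$ depends on at most $r$ variables.*

The dichotomy follows from lower bounds that apply to every Boolean function.

**Theorem 1.2.** *Let $\mathcal C$ be closed under pattern restrictions, let $n\ge10^4$ be even, and let $f\in\mathcal C_{n/2}$.*

*(a) If $f$ has $r$ relevant variables, where $r$ exceeds an absolute constant, then PAC learning $\mathcal C_n$ to error $1/r$ has cost $n^{\Omega(\log r/\log\log r)}$.*

*(b) Let $1\le\Delta\le\min\{\deg(f),\sqrt n\}$ be an integer and let $d=\lceil(\Delta/6)^{1/4}\rceil$. Then PAC learning $\mathcal C_n$ to error $3^{-d}/2$ has cost at least $n^{d/3}/24$.*

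Conversely, a class of exact degree $\Delta$ is learnable at cost $n^{O(\Delta)}/\epsilon^2$, even agnostically. The address function has degree $O(\log r)$, so (a) is tight up to the $\log\log r$ factor. Neither lower bound uses the negations $w$. Both theorems therefore extend to monotone classes closed under the maps $f\mapsto f(x_V)$.

We can say more about a single function. Let $e(f)$ be the infimum of all $\alpha$ such that, for every fixed $\epsilon>0$, the class $\mathcal F_n(f)$ is learnable to error $\epsilon$ at cost $O(n^\alpha)$. Define $e_{\rm na}(f)$ in the same way for non-adaptive learners. Write $\mathrm{DT}$ for decision tree depth, $C$ for certificate complexity and $\mathrm{rdeg}$ for rational degree.

**Theorem 1.3.** *Every nonconstant $f$ satisfies*
$$(\mathrm{DT}(f)/6)^{1/4}\le e(f)\le\min\{\deg(f),\ C(f),\ 2\,\mathrm{rdeg}(f)\}.$$
*If $f$ is monotone, then $e(f)=C(f)$.*

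**Theorem 1.4.** *For nonconstant $f$, the exponent $e_{\rm na}(f)$ equals the least degree of a polynomial $P(z,z')$ that has the same sign (positive, negative or zero) as $f(z)-f(z')$ everywhere. In particular, $\mathrm{rdeg}(f)\le e_{\rm na}(f)\le4\,\mathrm{rdeg}(f)$.*

For example, conjunctions of $m$ variables have exponent exactly $m$, improving the bound $m/3$ of [Fel11]. An AND of $m$ disjoint ORs of $m^2$ variables each has exponent $m^2$, where threshold degree gives only $\Theta(m)$.

Our lower bounds for adaptive learners rest on one structural theorem. Let $\mathrm{and}(f)$ be the largest arity of an AND or OR that can be obtained from $f$ by fixing, negating and identifying variables.

**Theorem 1.5.** *Let $f$ be nonconstant, with threshold degree $t$ and $r$ relevant variables. Then*
$$\mathrm{DT}(f)\le6\,t^2\,\mathrm{and}(f)^2\qquad\text{and}\qquad r\le2\,(2\,\mathrm{DT}(f))^{2t+2}.$$

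So the two known obstructions, high threshold degree and a long conjunction, cannot both be avoided by a function with many relevant variables.

Several gaps remain. Our lower bounds need small error, whereas that of [GKK20] holds at error $1/3$. We do not know whether conjunctions are hard at a fixed error, and we do not determine $e(f)$ for every $f$. We also do not know the best power in $\mathrm{DT}(f)=O(e(f)^4)$; the balanced two-level AND-OR tree shows that it is at least two. Outside Theorem 1.1, our upper bounds concern cost and not running time.

### 1.1 Related and prior work

**CSQ lower bounds and evolvability.** Feldman [Fel08] proved that Valiant's evolvability [Val09] is equivalent to efficient CSQ learning, and characterized *weak* distribution-free CSQ learning by low-weight threshold representations. The bounds of [GKK20] combine the variance method of Malach and Shalev-Shwartz [MS22] with Sherstov's pattern matrices [She11]. For strong learning, [Fel11] introduced the idea of answering all queries from a fixed reference measure. We use this idea, and our hard family for conjunctions is a biased variant of the one in [Fel11].

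**Decision trees and rational degree.** Kothari, Kovacs-Deak, Wang and Yang [KKWY26] proved $\mathrm{DT}(f)\le4\deg_\pm(f)^2\,\mathrm{rdeg}(f)^2$, as well as a nearly cubic bound in rational degree. As reported in [PP26], they also bound $\mathrm{DT}(f)$ by the approximate nondeterministic degrees of $f$ and its negation. The first inequality of Theorem 1.5 is an adaptation of this line of work, and its certificate step follows [KKWY26]. We need it in terms of $\mathrm{and}(f)$ because that quantity bounds $e(f)$ from below.

**Relevant variables.** A function with $r$ relevant variables has degree $\Omega(\log r)$ [NS94] and approximate degree $\Omega(\log r/\log\log r)$ [AdW14]. Majority shows that no such bound holds for threshold degree alone. The second inequality of Theorem 1.5 appears to be new. It implies the bound of [AdW14], since decision tree depth is polynomial in approximate degree. A halfspace with $r$ relevant variables is known to contain an AND or OR of about $r/2$ of them (see [DS09]). Theorem 1.5 gives an analog for polynomial threshold functions of every degree: $\mathrm{and}(f)=\Omega(r^{1/(4t+4)}/t)$.

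**Exponents and adaptivity.** Joshi, Misiakiewicz and Srebro [JMS24] determine the adaptive and non-adaptive exponents of junta recovery under a known product distribution. Theorems 1.3 and 1.4 concern the distribution-free counterparts. Our non-adaptive lower bound uses pairs of indistinguishable instances, in the spirit of [DF19, DF20].

**SQ vs CSQ.** The dichotomy is specific to correlational queries, since halfspaces are efficiently SQ learnable. See [DKR25, Pat26] for other recent results on the power of distribution-free SQ learning.

## 2 Preliminaries

**Notation.** Boolean functions take values in $\{-1,1\}$, and $\oplus$ is the coordinatewise product. The function $\mathrm{AND}_m(z)$ equals $1$ exactly when $z=(1,\dots,1)$. We write $\langle f,g\rangle_D=\mathbb E_D[fg]$ and $\chi_S(x)=\prod_{i\in S}x_i$. The *Fourier weight* of $p=\sum_S\hat p(S)\chi_S$ is $\sum_S|\hat p(S)|$. For a signed measure $\psi$ on a finite set, put $\psi[\phi]=\sum_x\psi(x)\phi(x)$ and $\|\psi\|_1=\sum_x|\psi(x)|$.

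### 2.1 Learning with correlational queries

A CSQ oracle for a target $c$ and a distribution $D$ receives $\phi:\{-1,1\}^n\to[-1,1]$ and returns any number within $\tau$ of $\langle c,\phi\rangle_D$.

A *$(q,\tau,\epsilon)$-learner* for a family of pairs $(c,D)$ is a randomized algorithm making at most $q$ such queries. For every pair in the family and every valid oracle, it must output a Boolean $h$ with $\Pr_D[h\ne c]\le\epsilon$ with probability at least $2/3$. A learner for a class must handle every $c$ in the class and every $D$. It is *non-adaptive* if it chooses all its queries before seeing any answer. In agnostic learning the labels are arbitrary, and the error must be within $\epsilon$ of the best in the class.

The only fact we use about evolvability is that a class is distribution-independently evolvable with Boolean loss if and only if it is distribution-free CSQ learnable in polynomial time [Fel08].

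### 2.2 Centered correlational variance

The following lemma combines the variance bound of [MS22], which is the case $\nu=0$, with the reference measures of [Fel11].

**Lemma 2.1.** *Let $\mathcal A$ be a finite family of pairs $(c,D)$, and let $\nu$ be a signed measure with $\theta=\|\nu\|_1<1$. Suppose that $0<v\le(1-\theta)^2/12$ and that every query $\phi$ satisfies*
$$\mathbb E_{(c,D)\sim\mathcal A}\big(\langle c,\phi\rangle_D-\nu[\phi]\big)^2\le v.$$
*Then every $(q,\tau,\epsilon)$-learner for $\mathcal A$ with $\epsilon\le(1-\theta)/4$ has cost at least $1/(3v)$.*

*Proof.* Let the oracle answer $\nu[\phi]$ whenever this is valid, and truthfully otherwise. Fix the learner's coins, and consider its queries and its output $h$ when all answers come from $\nu$.

If the learner succeeds on $(c,D)$, then either one of these answers is invalid for $(c,D)$, or
$$\langle c,h\rangle_D-\nu[h]\ge1-2\epsilon-\theta\ge(1-\theta)/2.$$
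By Markov's inequality, the first event holds for at most a $qv/\tau^2$ fraction of $\mathcal A$. The second holds for at most a $4v/(1-\theta)^2\le1/3$ fraction. Averaging over the coins gives $2/3\le qv/\tau^2+1/3$. ∎

### 2.3 Degrees, certificates and projections

The *degree* $\deg(f)$ is that of the multilinear polynomial equal to $f$. It is at most $\mathrm{DT}(f)$. The *threshold degree* $\deg_\pm(f)$ is the least degree of a polynomial $p$ with $fp>0$ everywhere. The *rational degree* $\mathrm{rdeg}(f)$ is the least $d$ such that $f=P/Q$, where $P,Q$ have degree at most $d$ and $Q$ has no zero on the cube.

A *certificate* is a partial assignment that forces the value of $f$. The certificate complexity $C(f)$ is the least $s$ such that every input agrees with a certificate on at most $s$ variables. A *sensitive block* at an input is a set of coordinates whose joint flip changes $f$. We quote two results.

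**Theorem 2.2** (see [She11, Theorem 3.3]). *For every nonconstant $f$ there is a distribution $\mu$ with $\langle f,p\rangle_\mu=0$ for all polynomials $p$ of degree less than $\deg_\pm(f)$.*

**Lemma 2.3** ([KKWY26, Lemma 2]). *Every nonconstant $f$ has an input at which there are at most $2\deg_\pm(f)^2$ pairwise disjoint sensitive blocks.*

A *projection* of $f$ is a function $g(y)=f(\ell_1(y),\dots,\ell_k(y))$ in which each $\ell_i$ is a constant or a literal $\pm y_j$. Thus $\mathrm{and}(f)$ is the largest $m$ for which $\mathrm{AND}_m$ or $-\mathrm{AND}_m$ is a projection of $f$. It is at least one when $f$ is nonconstant. Neither $\mathrm{and}$ nor $\deg_\pm$ increases under projection.

A *subfunction* is obtained by fixing some variables and leaving the others free. The next facts are classical.

**Lemma 2.4.** *Let $s\ge1$. If $f$ has at least $s$ relevant variables, it has a subfunction on $s$ variables that depends on all of them. If $\deg(f)\ge s$, it has a subfunction on $s$ variables of degree $s$.*

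*Proof.* For the first claim, fix the irrelevant variables. It suffices to show that one more variable can be fixed while keeping all the others relevant. Choose $i,b$ so that $g=f|_{x_i=b}$ has as many relevant variables as possible, and suppose that $g$ ignores some $x_j$ with $j\ne i$. Choose $b'$ so that $f|_{x_j=b'}$ depends on $x_i$. Setting $x_i=b$ in this function gives $g$, so it also depends on every relevant variable of $g$. This contradicts the choice of $g$.

For the second claim, fix all variables outside a monomial of maximum degree. The result has full degree. If $g$ has full degree, then so does $g|_{x_i=1}-g|_{x_i=-1}$ on the remaining variables, and hence so does one of its two terms. Repeat until $s$ variables remain. ∎

### 2.4 Pattern matrices

View $x\in\{-1,1\}^{mL}$ as $m$ blocks of $L$ bits. For $V\in[L]^m$, let $x_V=(x_{1,V_1},\dots,x_{m,V_m})$. The *pattern matrix class* $\mathcal P_L(g)$ of a function $g$ on $m$ bits consists of the functions $x\mapsto g(x_V\oplus w)$. For a signed measure $\psi$ on $\{-1,1\}^m$, put
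$$\psi_{V,w}(x)=2^{m-mL}\,\psi(x_V\oplus w).$$
This is a distribution whenever $\psi$ is. We use the following form of the pattern matrix bound [She11, GKK20].

**Lemma 2.5.** *Suppose $\psi[p]=0$ for all $p$ of degree less than $d$. Then for uniform $V,w$, every query $\phi$ satisfies $\mathbb E_{V,w}\,\psi_{V,w}[\phi]^2\le\|\psi\|_1^2\,L^{-d}$.*

*Proof.* Let $V_S=\{(j,V_j):j\in S\}$. Expanding $\psi$ in characters gives
$$\psi_{V,w}[\phi]=\sum_{|S|\ge d}\psi[\chi_S]\,\chi_S(w)\,\hat\phi(V_S).$$
The mean square over $w$ is at most $\|\psi\|_1^2\sum_{|S|\ge d}\hat\phi(V_S)^2$. A given set of coordinates can equal $V_S$ for at most one $S$, and then does so with probability $L^{-|S|}$. Parseval's identity finishes the proof. ∎

## 3 Main theorem: high threshold degree or a long conjunction

We prove the two inequalities of Theorem 1.5 separately. Throughout, $f$ is nonconstant, $t=\deg_\pm(f)$ and $a=\mathrm{and}(f)$.

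**Lemma 3.1.** $\mathrm{DT}(f)\le6t^2a^2$.

*Proof.* We first find one short certificate. At the input given by Lemma 2.3, take a maximal family of disjoint minimal sensitive blocks. Fixing their union as in this input gives a certificate, since otherwise the family could be extended. On a minimal block $B$, flipping all of $B$ changes $f$ and flipping a proper subset does not. This makes $\pm\mathrm{AND}_{|B|}$ a projection of $f$, so $|B|\le a$. Hence the certificate has at most $2t^2a$ variables. The same bound holds for every nonconstant subfunction of $f$.

Now build a decision tree in rounds. As long as the current subfunction is nonconstant, choose such a certificate for it and query its variables. Suppose that along some path the subfunction is still nonconstant after $J$ rounds. Say the certificate of round $j$ assigns $\alpha_j$ to the set $S_j$ and forces the value $b_j$. The sets $S_j$ are disjoint.

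Fix $b\in\{-1,1\}$ and let $I=\{j\le J:b_j=b\}$. Choose an input $z$ that agrees with all answers on the path and has $f(z)=-b$. For $y\in\{-1,1\}^I$, obtain $z(y)$ from $z$ by writing $\alpha_j$ on $S_j$ for every $j$ with $y_j=-1$. Each coordinate of $z(y)$ is a constant or a literal.

If $y$ is all ones, then $f(z(y))=-b$. Otherwise let $j$ be least with $y_j=-1$. Then $z(y)$ agrees with the answers from all rounds before $j$ and with $\alpha_j$, so $f(z(y))=b$. Thus $f(z(y))=-b\cdot\mathrm{AND}(y)$, and $|I|\le a$.

Applying this to both values of $b$ gives $J\le2a$. The tree therefore stops within $2a+1\le3a$ rounds. ∎

For the second inequality, we identify variables at random until $f$ looks like an address function with few address bits. A dimension count then limits the number of addresses.

**Lemma 3.2.** *If $f$ has $r$ relevant variables and $h=\mathrm{DT}(f)$, then $r\le2(2h)^{2t+2}$.*

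*Proof.* For each relevant variable $i$, take two inputs that differ only at $i$ and have different values. Let $F_i$ be the set of variables other than $i$ that an optimal tree queries on these two inputs. Then $|F_i|\le2h-2$, and fixing $F_i$ as in these inputs turns $f$ into $x_i$ or $-x_i$.

Let $K=4h^2$, and color the variables independently and uniformly with $\{0,\dots,K-1\}$. Call a relevant $i$ *good* if it has color $0$ and the members of $F_i\cup\{i\}$ have distinct colors. This has probability at least
$$\frac1K\left(1-\frac1K\binom{2h-1}{2}\right)\ge\frac1{2K}.$$
Fix a coloring whose set $G$ of good variables has size at least $r/(2K)$.

For each $j\ge1$, replace all variables of color $j$ by a single variable $u_j$. Write $y$ for the variables of color $0$. A sign representation of $f$ becomes a polynomial $p(u,y)$ of degree at most $t$. For $i\in G$, the variables of $F_i$ have distinct nonzero colors, so they can still be given their required values. Hence there are $u^{(i)}\in\{-1,1\}^{K-1}$ and a sign $\sigma_i$ such that
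$$\operatorname{sign}p(u^{(i)},y)=\sigma_iy_i\quad\text{for all }y.$$

As $y$ varies, the vectors $(p(u^{(i)},y))_{i\in G}$ meet every open orthant of $\mathbb R^G$. No nonzero vector is orthogonal to all of them, so they span $\mathbb R^G$. They are also the images, under one linear map, of polynomials of degree at most $t$ in $K-1$ variables. That space has dimension at most $K^t$. Therefore $r/(2K)\le|G|\le K^t$. ∎

This proves Theorem 1.5. We will use it in the following form.

**Corollary 3.3.** *Let $d=\max\{\deg_\pm(f),\mathrm{and}(f)\}$. Then $\deg(f)\le\mathrm{DT}(f)\le6d^4$ and $r\le2(12d^4)^{2d+2}$. In particular, $d=\Omega(\log r/\log\log r)$.*

## 4 CSQ lower bounds for PAC learning in terms of degree and relevant variables

We first show that a learner for $f$ also handles the projections of $f$. This works because the distribution may duplicate and negate coordinates.

**Lemma 4.1.** *Let $f$ have $k$ inputs, and let $g(y)=f(\ell_1(y),\dots,\ell_k(y))$ be a projection in which at most $s$ of the $\ell_i$ are nonconstant. If $n\ge k+2Ls$, then a $(q,\tau,\epsilon)$-learner for $\mathcal F_n(f)$ yields one for $\mathcal P_L(g)$. It need only handle targets without negations.*

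*Proof.* Map an input $x$ of $\mathcal P_L(g)$ to a string $E(x)\in\{-1,1\}^n$ made of $k$ segments followed by constant padding. If $\ell_i$ is constant, segment $i$ is that single bit. If $\ell_i=\pm y_j$, segment $i$ is block $j$ of $x$ followed by its negation.

For any $V,w$, the bit $\ell_i(x_V\oplus w)$ occurs at a fixed position of segment $i$. The set $V'$ of these positions satisfies $f(E(x)_{V'})=g(x_V\oplus w)$ for all $x$. Run the learner on the distribution of $E(x)$, replacing each query $\phi$ by $\phi\circ E$ and the output $h$ by $h\circ E$. ∎

Next we give a lower bound for conjunctions with the optimal exponent.

**Lemma 4.2.** *For $m\ge1$ and $L\ge24$, learning $\mathcal P_L(\mathrm{AND}_m)$ to error $3^{-m}/2$ has cost at least $L^m/24$. The same holds for $-\mathrm{AND}_m$.*

*Proof.* Let $\pi$ be the product distribution on $\{-1,1\}^{mL}$ in which each bit equals $1$ with probability $1/3$. Let $u(1)=1$ and $u(-1)=-1/2$, so that $u$ has mean $0$ and second moment $1/2$. The functions $u_V(x)=\prod_ju(x_{j,V_j})$ are then orthogonal under $\pi$, with squared norm $2^{-m}$. Consider the signed measure
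$$\rho_V=(4u_V-1)\,\pi.$$

Let $c_V(x)=\mathrm{AND}_m(x_V)$. Where $c_V=1$ we have $\rho_V=3\pi$. Elsewhere $u_V\le1/4$, so $\rho_V\le0$. The total mass of $\rho_V$ is $-1$ and its positive part has mass $3\cdot3^{-m}$. Therefore
$$Z:=\|\rho_V\|_1=1+6\cdot3^{-m}\le3,$$
and $D_V=|\rho_V|/Z$ is a distribution with $c_VD_V=\rho_V/Z$.

Apply Lemma 2.1 to the pairs $(c_V,D_V)$ with $\nu=-\pi/Z$. Here $1-\theta=6\cdot3^{-m}/Z$, so $(1-\theta)/4\ge3^{-m}/2$. By Bessel's inequality,
$$\mathbb E_V\big(\langle c_V,\phi\rangle_{D_V}-\nu[\phi]\big)^2=\frac{16}{Z^2L^m}\sum_V\langle u_V,\phi\rangle_\pi^2\le\frac{16}{Z^2(2L)^m}=:v.$$
The condition $v\le(1-\theta)^2/12$ reads $(2L/9)^m\ge16/3$, which holds for $L\ge24$. The cost is thus at least $1/(3v)\ge L^m/24$. Negating all labels handles $-\mathrm{AND}_m$. ∎

**Theorem 4.3.** *Let $f$ have $k$ inputs, and let $g$ be a nonconstant subfunction of $f$ on $s$ variables. Let $d$ be an integer with $1\le d\le\max\{\deg_\pm(g),\mathrm{and}(g)\}$. If $L\ge24$ and $n\ge k+2Ls$, then learning $\mathcal F_n(f)$ to error $3^{-d}/2$ has cost at least $L^d/24$.*

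*Proof.* If $d\le\mathrm{and}(g)$, then $\pm\mathrm{AND}_d$ is a projection of $f$ with at most $s$ nonconstant inputs. Apply Lemmas 4.1 and 4.2.

Otherwise $d\le\deg_\pm(g)$, and we use the hard family of [GKK20]. By Lemma 4.1 we have a learner for $\mathcal P_L(g)$. Take $\mu$ from Theorem 2.2 for $g$, and pair the target $g(x_V\oplus w)$ with the distribution $\mu_{V,w}$. By Lemma 2.5 applied to $\psi=g\mu$, this family satisfies the hypothesis of Lemma 2.1 with $\nu=0$ and $v=L^{-d}$. The cost is at least $L^d/3$. ∎

*Proof of Theorem 1.2.* By closure, $\mathcal F_n(f)\subseteq\mathcal C_n$. Take $k=n/2$ and $L=\lfloor\sqrt n/4\rfloor\ge\max\{24,n^{1/3}\}$. Theorem 4.3 then applies to any nonconstant subfunction on $s\le\sqrt n$ variables, and gives cost at least $n^{d/3}/24$.

For (a), Lemma 2.4 gives a subfunction on $s=\lfloor\sqrt r\rfloor$ variables, all of them relevant. By Corollary 3.3 we may take $d=\lfloor c_0\log r/\log\log r\rfloor$ for a small absolute constant $c_0>0$. For large $r$ we have $1/r\le3^{-d}/2$.

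For (b), Lemma 2.4 gives a subfunction on $\Delta$ variables of degree $\Delta$. By Corollary 3.3 we may take $d=\lceil(\Delta/6)^{1/4}\rceil$. ∎

### 4.1 The dichotomy

The positive side is the standard low-degree algorithm.

**Lemma 4.4.** *A class of functions of degree at most $\Delta$ is agnostically learnable from non-adaptive CSQs at cost $(n+1)^{2\Delta}/\epsilon^2$.*

*Proof.* Query the $N\le(n+1)^\Delta$ parities of degree at most $\Delta$ with tolerance $\epsilon/\sqrt N$. Each member of the class has Fourier weight at most $\sqrt N$, so the answers give its correlation with the labels to within $\epsilon$. The member with the largest estimate has correlation within $2\epsilon$ of the best, and hence error within $\epsilon$ of the best. ∎

*Proof of Theorem 1.1.* Assume (4), and apply Lemma 4.4 to the class of all $r$-juntas. This class has degree at most $r$ and polynomial size, which gives (3). The equivalence of [Fel08] shows that (3) implies (2) and that (2) implies (1).

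Finally assume (1), with cost $O((n/\epsilon)^A)$ for a constant $A$. Suppose $f\in\mathcal C_k$ has $r$ relevant variables, with $r$ above the constant in Theorem 1.2(a). Whenever $2k$ divides $n$, the class $\mathcal C_{n/2}$ also contains a function with $r$ relevant variables. Fix $\epsilon=1/r$ and let $n\to\infty$. Theorem 1.2(a) gives $\log r/\log\log r=O(A)$, so $r$ is bounded. ∎

## 5 CSQ upper bounds in terms of rational degree

Let $\mathrm{rdeg}_+(f)$ be the least $d$ for which there are polynomials $P_1,P_{-1}$ of degree at most $d$ such that $P_b$ is positive on $f^{-1}(b)$ and zero elsewhere. Then
$$\mathrm{rdeg}(f)\le\mathrm{rdeg}_+(f)\le\min\{\deg(f),\ C(f),\ 2\,\mathrm{rdeg}(f)\}.\tag{1}$$
The first inequality holds because $f=(P_1-P_{-1})/(P_1+P_{-1})$. For the second, we may take $P_b$ to be $1+bf$, or the sum of the indicators of all certificates for $b$ of size at most $C(f)$, or $(Q+bP)^2$ where $f=P/Q$.

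These polynomials let a learner repair its hypothesis on one side of the target without harming the other side. The resulting local search resembles the canonical algorithms of [Fel12], but needs no knowledge of the distribution.

**Theorem 5.1.** *For nonconstant $f$ and $d=\mathrm{rdeg}_+(f)$, the class $\mathcal F_n(f)$ is learnable to error $\epsilon$ with $O_f(n^d\log(2/\epsilon))$ CSQs of tolerance $\Omega_f(\epsilon)$.*

*Proof.* Scale $P_1$ and $P_{-1}$ to take values in $[0,1]$. Let $\gamma$ be their least positive value, and let $W$ bound their Fourier weights. We maintain $h:\{-1,1\}^n\to[-1,1]$, starting from $h=0$. A *move* $(b,V,w)$ replaces $h(x)$ by
$$h(x)+P_b(x_V\oplus w)\,(b-h(x)).$$
This is a convex combination of $h(x)$ and $b$, so it stays in $[-1,1]$. The *gain* of a move is the resulting change in $\langle c,h\rangle_D$.

In each round, query $\frac12(b-h)\chi_S$ for $b=\pm1$ and $|S|\le d$, with tolerance $\tau=\gamma\epsilon/(16W)$. By linearity, the answers estimate the gain of every move to within $2W\tau=\gamma\epsilon/8$. Make the move with the largest estimate.

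Let $\delta=1-\langle c,h\rangle_D$, and let the target be $c(x)=f(x_V\oplus w)$. Wherever $P_b(x_V\oplus w)$ is nonzero we have $c=b$, and so $c(b-h)=1-ch\ge0$. The gains of the two moves $(\pm1,V,w)$ therefore sum to
$$\mathbb E_D\big[(P_1+P_{-1})(x_V\oplus w)\,(1-c(x)h(x))\big]\ge\gamma\delta.$$
Hence the chosen move gains at least $\gamma\delta/2-\gamma\epsilon/4$. The new value $\delta'$ satisfies
$$\delta'-\epsilon/2\le(1-\gamma/2)(\delta-\epsilon/2).$$
After $\lceil(2/\gamma)\ln(2/\epsilon)\rceil$ rounds we have $\delta\le\epsilon$. Output $\operatorname{sign}(h)$, breaking ties arbitrarily. It errs only where $1-ch\ge1$, which has probability at most $\delta$. ∎

*Proof of Theorem 1.3.* Apply Theorem 4.3 with $g=f$ and $L=\lfloor(n-k)/(2k)\rfloor$. Together with Theorem 5.1, this gives
$$\max\{\deg_\pm(f),\mathrm{and}(f)\}\le e(f)\le\mathrm{rdeg}_+(f).$$
The general bounds now follow from Corollary 3.3 and (1).

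If $f$ is monotone, every input is certified by a minterm or a maxterm. Setting all variables outside a minterm to false leaves its AND. Setting all variables outside a maxterm to true leaves its OR. Hence $C(f)\le\mathrm{and}(f)\le e(f)\le C(f)$. ∎

## 6 Non-adaptive learning in terms of comparison degree

Call $P(z,z')$ a *comparison polynomial* for $f$ if it has the same sign as $f(z)-f(z')$ everywhere. Equivalently, with $\Gamma=\{(z,z'):f(z)\ne f(z')\}$, we require $f(z)P(z,z')>0$ on $\Gamma$ and $P=0$ off $\Gamma$. Let $\mathrm{cdeg}(f)$ be the least degree of such a polynomial.

Fixing $z'$ with $f(z')=-b$ turns $bP$ into a polynomial $P_b$ as in Section 5. Conversely, $P_1(z)P_{-1}(z')-P_{-1}(z)P_1(z')$ is a comparison polynomial. Thus
$$\mathrm{rdeg}_+(f)\le\mathrm{cdeg}(f)\le2\,\mathrm{rdeg}_+(f).$$
In view of (1), Theorem 1.4 follows from the next two lemmas. In both, $f$ is a nonconstant function on $k$ bits and $d=\mathrm{cdeg}(f)$.

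**Lemma 6.1.** *The class $\mathcal F_n(f)$ is learnable to error $\epsilon$ with $O_f(n^d)$ non-adaptive CSQs of tolerance $\Omega_f(\epsilon)$.*

*Proof.* Scale a comparison polynomial $P$ of degree $d$ so that $|P|\ge1$ on $\Gamma$, and let $W$ be its Fourier weight. Query all parities of degree at most $d$ with tolerance $\tau=\epsilon/(2W)$. Output any $c'\in\mathcal F_n(f)$ for which some distribution $D'$ makes all the answers valid. The target $c$ is one such function.

Write $c(x)=f(x_V\oplus w)$ and $c'(x)=f(x_{V'}\oplus w')$, and set $R(x)=P(x_V\oplus w,\,x_{V'}\oplus w')$. This polynomial has degree at most $d$ and Fourier weight at most $W$. Moreover $cR=|R|$ and $c'R=-|R|$. Therefore
$$\Pr_D[c\ne c']\le\mathbb E_D|R|+\mathbb E_{D'}|R|=\langle c,R\rangle_D-\langle c',R\rangle_{D'}\le2W\tau=\epsilon.\qquad∎$$

**Lemma 6.2.** *There is $\epsilon>0$, depending only on $f$, such that every non-adaptive learner for $\mathcal F_n(f)$ with error $\epsilon$ has cost at least $\frac13\lfloor n/(2k)\rfloor^d$.*

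*Proof.* We first construct a dual witness. Let $U$ be the space of polynomials in $(z,z')$ of degree less than $d$, and let $U_0$ consist of those that vanish off $\Gamma$. No $P\in U_0$ has $f(z)P(z,z')>0$ throughout $\Gamma$. By Gordan's theorem, there is a nonzero $\lambda\ge0$ supported on $\Gamma$ such that the signed measure $f(z)\lambda(z,z')$ annihilates $U_0$.

As a functional on $U$, this measure is therefore a linear combination of evaluations at points outside $\Gamma$. Subtracting that combination gives a signed measure $\psi$ that annihilates $U$, satisfies $f(z)\psi\ge0$ on $\Gamma$, and is not identically zero on $\Gamma$. Replacing $\psi(z,z')$ by $\psi(z,z')-\psi(z',z)$ preserves these properties. So we may assume that $\psi$ is antisymmetric and $\|\psi\|_1=2$.

Next we split $\psi$ into two instances. Define
$$\mu(z,z')=\begin{cases}|\psi(z,z')|/2&\text{on }\Gamma,\\ \max\{f(z)\psi(z,z'),0\}&\text{off }\Gamma,\end{cases}\qquad\mu'(z,z')=\mu(z',z).$$
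By antisymmetry $\mu+\mu'=|\psi|$. The two measures have equal mass, so both are distributions. Checking on and off $\Gamma$ gives
$$f(z)\,\mu-f(z')\,\mu'=\psi.$$
Also $\mu=\mu'$ on $\Gamma$, and $\eta:=\mu(\Gamma)>0$. Set $\epsilon=\eta/3$.

We may assume $L=\lfloor n/(2k)\rfloor\ge1$. Use $2k$ blocks of $L$ bits, and fix any leftover coordinates. Given $V,w$, write $x_V\oplus w=(z,z')$. The first instance has target $f(z)$ and distribution $\mu_{V,w}$. The second has target $f(z')$ and distribution $\mu'_{V,w}$. Both targets lie in $\mathcal F_n(f)$. The errors of any hypothesis on the two instances sum to at least $\eta$, so it fails on at least one of them.

The correlations of a query $\phi$ on the two instances differ by $\psi_{V,w}[\phi]$. Let both oracles return the midpoint when this difference is at most $2\tau$ in absolute value, and answer truthfully otherwise.

Fix the learner's coins, and hence its $q$ queries. By Lemma 2.5 and Markov's inequality, the two answer sequences differ for at most a $qL^{-d}/\tau^2$ fraction of the pairs $(V,w)$. When they agree, the learner succeeds on at most one of the two instances. Averaging over the coins, the pair $(V,w)$ and the choice of instance gives
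$$\frac23\le\frac12+\frac{qL^{-d}}{2\tau^2},$$
which is the claimed bound. ∎

Since $f(z)-f(z')$ is itself a comparison polynomial, every nonconstant $f$ satisfies
$$e(f)\le e_{\rm na}(f)\le\deg(f)\le6\,e(f)^4.$$
Thus, at high accuracy, querying all low-degree parities at once is optimal among distribution-free CSQ learners for pattern restrictions, up to a fourth power in the exponent.

## References

[AdW14] A. Ambainis and R. de Wolf. How low can approximate degree and quantum query complexity be for total Boolean functions? *Computational Complexity*, 2014. arXiv:1206.0717.

[DF19] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

[DF20] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[DKR25] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

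[DS09] I. Diakonikolas and R. A. Servedio. Improved approximation of linear threshold functions. arXiv:0910.3719, 2009.

[Fel08] V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.

[Fel11] V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011. arXiv:1103.4904.

[Fel12] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences*, 78(5):1444–1459, 2012.

[GKK20] A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020; revised 2023.

[JMS24] N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

[KKWY26] R. Kothari, M. Kovacs-Deak, D. Wang, and R. Z. Yang. Rational degree is polynomially related to degree. arXiv:2601.08727, 2026.

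[MS22] E. Malach and S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. *Journal of Machine Learning Research*, 23, 2022.

[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4(4):301–313, 1994.

[Pat26] S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.

[PP26] S. Pednekar and S. Podder. On the approximate non-deterministic degree of total Boolean functions. arXiv:2605.23336, 2026.

[She11] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011.

[Val09] L. G. Valiant. Evolvability. *Journal of the ACM*, 56(1), 2009.
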